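# Translation-Invariant Signal Norms Yield Exactly Three Notions of Detectability with a Scalar Lyapunov Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Input-output to state stability (IOSS) and its integral variant (iIOSS) differ only in the norm applied to signals. We allow any translation-invariant Banach function norm, the same for inputs and outputs, and classify the resulting properties of forward complete, finite-dimensional nonlinear systems. There is a continuum of them. Exactly three can be characterized by Lyapunov inequalities $\dot V\le g(V,u,y)$, with $V$ a continuous, proper, positive definite function of the state and $g$ continuous and locally Lipschitz in $V$. They are IOSS, iIOSS, and uniform zero-detectability. The same results hold for input to state stability.

## 1 Introduction

This paper concerns detectability of systems

$$\dot x(t)=f(x(t),u(t)),\qquad y(t)=h(x(t)),\tag{1}$$

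where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is locally Lipschitz, $h:\mathbb R^n\to\mathbb R^p$ is $C^1$, $f(0,0)=0$ and $h(0)=0$. All systems are assumed forward complete.

The theory that began with input to state stability (ISS) [16] has two branches. The supremum norm gives ISS and IOSS [19], whose Lyapunov characterizations were found in [18] and [11]. The integral norm gives iISS [17] and iIOSS, characterized in [4] and by Ingalls [8]. Many other estimates have been tried, and they have repeatedly proved equivalent to ISS or iISS. Examples are integral-to-integral estimates [17], mixed integral and supremum estimates [5], power estimates [3], and $L^2$ gain estimates in suitable coordinates [10].

This raises two questions. Which properties arise if signals are measured by an arbitrary translation-invariant norm? Which of these have a converse Lyapunov theorem? We answer both for Banach function norms, applied alike to inputs and outputs.

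First, a single invariant of the norm, its *activity class*, determines the property. Implications between properties correspond exactly to inclusions between activity classes (Theorem 2). All rearrangement-invariant norms give IOSS or iIOSS. On the other hand, the $L^b$ norm of a moving $L^a$ norm gives a different property for each ratio $b/a\in[0,\infty]$.

Second, and this is the main result, only three of all these properties can be characterized by inequalities $\dot V\le g(V,u,y)$ in the sense of Definition 2.9 (Theorem 3). They are uniform zero-detectability, iIOSS and IOSS, which correspond to the ratios $0$, $1$ and $\infty$. Strictly between iIOSS and IOSS, even finitely many simultaneous inequalities do not suffice. All our counterexamples have $h\equiv0$, so the results also hold for ISS. There the three properties are global asymptotic stability with zero input, iISS, and ISS.

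Translation-invariant function spaces entered linear stability theory through Massera and Schäffer [14]. ISS with respect to general spaces or functionals has been studied, mainly for infinite-dimensional systems, in [9, 13]. Our Theorem 1 is in the spirit of the separation principles of [2], and Proposition 3.3 adapts the bounded-energy criterion of [5]. The case of ratio $0$ is a continuous-time relative of Angeli's discrete-time theorem [1].

The closest negative result we know is in [7]. It shows that one natural Lyapunov condition is not necessary for "strong iISS", whereas Theorem 3 excludes every family of inequalities at once. The formulation of Theorem 3 was partly suggested by the relation between positional strategies and ordered graphs in game theory [15]; no result from that theory is used.

### 1.1 Basic Definitions and Notation

We write $|\cdot|$ for the Euclidean norm, $|E|$ for the Lebesgue measure of $E\subseteq\mathbb R$, and $1_E$ for its indicator. Sets and functions of time are measurable. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Inputs are locally essentially bounded, and $x(t,\xi,u)$ is the solution starting at $\xi$. Along a trajectory we put

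$$w(t):=|u(t)|+|y(t)|.$$

For a given system let $\gamma_0(s):=s+\max\{|f(\xi,\mu)|:|\xi|,|\mu|\le s\}$. For each $R$ there is $C_R$ such that

$$|f(\xi,\mu)-f(\xi,0)|\le C_R\,\gamma_0(|\mu|)\qquad\text{for }|\xi|\le R\text{ and all }\mu.\tag{2}$$

**Lemma 1.1** Given $M,T>0$, there is $C$ with the following property. Let $|\xi|\le M$, $|u|\le M$ and $T'\le T$, and let $z$ be continuous with

$$\Big|z(t)-\xi-\int_0^tf(z(s),u(s))\,ds\Big|\le\delta<1/C\qquad\text{on }[0,T'].$$

Then $|z(t)-x(t,\xi,u)|\le C\delta$ on $[0,T']$.

*Proof.* By forward completeness, all these solutions remain in a ball of some radius $R$ up to time $T$ ([12], Proposition 5.1). Let $L$ be a Lipschitz constant of $f$ on $\{|\xi|\le R+1,\ |\mu|\le M\}$. Apply Gronwall's inequality, with $C=\exp(LT)$, for as long as $|z|\le R+1$. ∎

We also use the comparison principle for scalar equations $\dot v=G(t,v)$ with $G$ locally Lipschitz in $v$, uniformly for bounded $t$. A continuous $v$ is a *subsolution* if $v(t_2)-v(t_1)\le\int_{t_1}^{t_2}G(t,v(t))\,dt$ for all $t_1\le t_2$, and a *supersolution* if the reverse inequality holds. By Gronwall's inequality, a subsolution that starts at or below a supersolution remains so.

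A *density* is a function $e:\mathbb R_{\ge0}\to[0,1]$. For sets $E_k$, the notation $E_k\to e$ means that $1_{E_k}\to e$ weak-$*$ in $L^\infty(\mathbb R_{\ge0})$. In that case $\int_0^t1_{E_k}\psi\to\int_0^te\psi$ uniformly for bounded $t$, for each locally integrable $\psi$. Every sequence of sets has a convergent subsequence. Every density is the limit of its *standard approximations*: in each interval $I=[i/k,(i+1)/k]$, put into $E_k$ a subinterval of length $\int_Ie$.

## 2 Input-Output to State Stability in a General Norm

**Definition 2.1** A *signal norm* is a map $N$ from functions $w:\mathbb R\to[0,\infty]$ to $[0,\infty]$ such that:

1. $N(w+w')\le N(w)+N(w')$, and $N(cw)=cN(w)$ for $c>0$;
2. $w\le w'$ a.e. implies $N(w)\le N(w')$, and $w_k\uparrow w$ implies $N(w_k)\to N(w)$;
3. $N(w(\cdot+s))=N(w)$ for all $s\in\mathbb R$;
4. $0<N(1_{[0,1]})<\infty$.

We write $N(E):=N(1_E)$, $N_t(w):=N(w1_{[0,t]})$ and $\varphi(T):=N([0,T])$. □

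These are the translation-invariant Banach function norms in the sense of [6]. Item 2 gives Fatou's inequality $N(\liminf w_k)\le\liminf N(w_k)$. The following estimate is of a classical type (cf. [14]).

**Lemma 2.2** For every interval $I$ of length $T>0$, we have $\int_Iw\le2T\,N(w)/\varphi(T)$.

*Proof.* We may assume that $I=[0,T]$ and that $w$ vanishes outside $I$. Let $s_1,s_2,\dots$ be independent and uniform on $[-T,T]$. By the strong law of large numbers and Fubini's theorem, some realization satisfies

$$\frac1k\sum_{i\le k}w(t-s_i)\to\frac1{2T}\int_Iw\qquad\text{for a.e. }t\in I.$$

Each average has norm at most $N(w)$. Apply Fatou's inequality. ∎

**Definition 2.3** System (1) is *$N$-IOSS* if there are $\alpha,\gamma\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that

$$\alpha(|x(t,\xi,u)|)\le\beta(|\xi|,t)+N_t(\gamma(w))\tag{3}$$

for all $\xi$, $u$ and $t\ge0$. It is (uniformly) *zero-detectable* if there is $\beta_0\in\mathcal{KL}$, with $\beta_0(r,0)\ge r$, such that $|x(t,\xi,0)|\le\beta_0(|\xi|,t)$ whenever the output vanishes on $[0,t]$. □

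**Remark 2.4** The $L^\infty$ norm gives IOSS, and the $L^1$ norm gives iIOSS. Separate gains for $u$ and $y$, or a further gain outside $N_t$, can be absorbed into $\alpha$, $\beta$ and $\gamma$. Every $N$-IOSS system is zero-detectable. □

We recall from [11] (Theorem 1 and Section 5) that a system is IOSS if and only if there are a proper, positive definite $C^1$ function $V$ and $\sigma\in\mathcal K_\infty$ such that, along all trajectories,

$$\dot V\le-V+\sigma(w).\tag{4}$$

**Lemma 2.5** If $\varphi$ is bounded, then $N$-IOSS is equivalent to IOSS.

*Proof.* One direction follows from $N_t(\gamma(w))\le(\sup\varphi)\,\gamma(\operatorname{ess\,sup}_{[0,t]}w)$. For the other, integrate (4) and apply Lemma 2.2 on unit intervals:

$$V(x(t))\le\exp(-t)V(\xi)+\frac4{\varphi(1)}N_t(\sigma(w)).\qquad∎$$

### 2.1 Activity Classes

A density can be read as the local fraction of time during which a signal is switched on. We say that a set $E$ *$\delta$-covers* $e$ on an interval $I$ if

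$$|E\cap I'|\ge\int_{I'}e-\delta\qquad\text{for every subinterval }I'\subseteq I.$$

**Definition 2.6** The *activity class* $\mathcal J(N)$ consists of the densities $e$ for which there is a constant $K$ with the following property: for all $T,\delta>0$, some set $E$ with $N(E)\le K$ $\delta$-covers $e$ on $[0,T]$. □

In particular, $e\in\mathcal J(N)$ whenever $E_k\to e$ with $N(E_k)$ bounded. Let $\mathcal D_\infty$ be the set of all densities, and $\mathcal D_0$ the set of those that vanish a.e. outside a bounded interval. Put

$$\mathcal D_\rho:=\Big\{e:\ \sum_{j\ge0}\Big(\int_j^{j+1}e\Big)^\rho<\infty\Big\},\qquad0<\rho<\infty.$$

These classes increase strictly with $\rho\in[0,\infty]$, and $\mathcal D_1$ consists of the integrable densities.

**Lemma 2.7**

(a) Always $\mathcal D_0\subseteq\mathcal J(N)$. Moreover, $\mathcal J(N)=\mathcal D_\infty$ if and only if $\varphi$ is bounded.

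(b) If $N$ is rearrangement-invariant, then $\mathcal J(N)$ is $\mathcal D_1$ or $\mathcal D_\infty$.

(c) For $a,b\in[1,\infty]$, let $N^{a,b}(w)$ be the $L^b(\mathbb R)$ norm of $t\mapsto\|w\|_{L^a[t,t+1]}$. Then $\mathcal J(N^{a,b})=\mathcal D_{b/a}$, where $\infty/\infty:=\infty$.

*Proof.* (a) Intervals serve as covers for $e\in\mathcal D_0$, and for every $e$ when $\varphi$ is bounded. Conversely, if $1\in\mathcal J(N)$ with constant $K$, take $\delta=T/2$. Lemma 2.2 then gives $\varphi(T)\le4K$.

(b) Here $N(E)=\varphi(|E|)$ for sets of finite measure. If $\varphi$ is unbounded, a bound on $N(E)$ is equivalent to a bound on $|E|$. This gives $\mathcal J(N)\subseteq\mathcal D_1$, and standard approximations give the reverse inclusion.

(c) If $b=\infty$, use (a). Otherwise, the definition shows that $N^{a,b}(E)^b$ is comparable to $\sum_j|E\cap[j,j+1]|^{b/a}$, with the convention $0^0=0$. Letting $\delta\to0$ and then $T\to\infty$ in Definition 2.6 gives one inclusion. Standard approximations give the other. ∎

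**Definition 2.8** A continuous $x:\mathbb R_{\ge0}\to\mathbb R^n$ is a *limit trajectory with activity $e$* if there are $M>0$, sets $E_k\to e$, and inputs with $|u_k|\le M1_{E_k}$ such that:

1. $x(\cdot,x(0),u_k)\to x$ uniformly on compact intervals;
2. $|h(x(t))|\le M$ for all $t$, and $h(x(t))=0$ for almost every $t$ at which $e(t)<1$. □

When $m=1$ and $h\equiv0$, an *$e$-solution* will mean a solution on $\mathbb R_{\ge0}$ of

$$\dot x=(1-e(t))f(x,0)+e(t)f(x,3).$$

It is a limit trajectory with activity $e$, by Lemma 1.1 applied to the inputs $3\cdot1_{E_k}$ with $E_k\to e$. The value $3$ is chosen only for convenience.

### 2.2 Lyapunov Inequalities

**Definition 2.9** A *rate* is a continuous function $g:\mathbb R_{\ge0}\times\mathbb R^m\times\mathbb R^p\to\mathbb R$ that is locally Lipschitz in its first argument, uniformly on compact sets of the others. A system *admits* $g$ if there is a continuous, proper, positive definite $V:\mathbb R^n\to\mathbb R_{\ge0}$ such that every trajectory satisfies

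$$V(x(t))-V(x(0))\le\int_0^tg\big(V(x(s)),u(s),y(s)\big)\,ds\qquad\text{for all }t\ge0.$$

A property *has a Lyapunov characterization* if there is a set $\mathcal G$ of rates such that a forward complete system has the property exactly when it admits some $g\in\mathcal G$. □

No structure is imposed on $\mathcal G$. The usual converse theorems have this form, because a positive definite decay term $\kappa(|x|)$ can be bounded below by a locally Lipschitz positive definite function of $V(x)$, and conversely.

## 3 Classification

**Theorem 1** *Let $N$ be a signal norm with $\varphi$ unbounded. For a forward complete system (1), the following are equivalent.*

1. *The system is $N$-IOSS.*
2. *The system is zero-detectable, and each limit trajectory with activity in $\mathcal J(N)$ is bounded.*

*The implication $1\Rightarrow2$ holds for every signal norm.*

**Theorem 2** *Let $N$ and $N'$ be signal norms. Every forward complete $N$-IOSS system is $N'$-IOSS if and only if $\mathcal J(N')\subseteq\mathcal J(N)$. When the inclusion fails, there is a smooth planar counterexample with scalar input and $h\equiv0$.*

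**Corollary 3.1** The $N$-IOSS property coincides with zero-detectability, iIOSS or IOSS exactly when $\mathcal J(N)$ equals $\mathcal D_0$, $\mathcal D_1$ or $\mathcal D_\infty$, respectively. Every rearrangement-invariant norm gives iIOSS or IOSS. The $N^{a,b}$-IOSS property depends only on $b/a$, and becomes strictly stronger as $b/a$ increases.

*Proof.* A limit trajectory with activity in $\mathcal D_0$ is eventually a trajectory with zero input and zero output. By Theorem 1, the class $\mathcal D_0$ therefore gives zero-detectability. The rest follows from Theorem 2 and Lemma 2.7. ∎

### 3.1 Sufficiency

We first prove $2\Rightarrow1$ in Theorem 1, starting from the robustness of zero-detectability on bounded sets.

**Lemma 3.2** Let the system be zero-detectable, and let $R,\varepsilon>0$. Consider trajectories with $|x|\le R$ on $[0,T]$.

(a) For each $L>0$ there is $\delta>0$ such that $T\le L$ and $\int_0^T\gamma_0(w)\le\delta$ imply $|x(T)|\le\beta_0(|x(0)|,T)+\varepsilon$.

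(b) There are $L,\delta>0$ such that $T\ge L$ and $\int_0^T\gamma_0(w)\le\delta T$ imply $\min_{[0,T]}|x|\le\varepsilon$.

*Proof.* (a) Otherwise there are violating trajectories $x_k$ on $[0,T_k]$ with $\int_0^{T_k}\gamma_0(w_k)\to0$. We may assume $x_k(0)\to\xi$ and $T_k\to T$. By (2) and Lemma 1.1, $\sup_{[0,T_k]}|x_k-x(\cdot,\xi,0)|\to0$. If $T>0$, the limit has zero output on $[0,T]$. In either case $|x(T,\xi,0)|\le\beta_0(|\xi|,T)$, a contradiction.

(b) Choose $L>0$ with $\beta_0(R,L)\le\varepsilon/2$. Let $\delta'$ be given by (a) for $\varepsilon/2$, and put $\delta=\delta'/(2L)$. The interval $[0,T]$ contains at least $T/(2L)$ nonoverlapping intervals of length $L$, and (a) applies on one of them. ∎

**Proposition 3.3** Let $\varphi$ be unbounded and the system zero-detectable. Suppose that for some $\gamma\in\mathcal K_\infty$ the number

$$R(K):=\sup\{|x(t,\xi,u)|:\ |\xi|\le K,\ N_t(\gamma(w))\le K\}$$

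is finite for every $K$. Then the system is $N$-IOSS.

*Proof.* We may assume $\gamma\ge\gamma_0$. We first show that $R(K)\to0$ as $K\to0$. Given $\varepsilon\in(0,1]$, choose $L>0$ with $\beta_0(\varepsilon,L)\le\varepsilon/2$. Take $\delta$ from Lemma 3.2(a) for $R(1)$, $L$ and $\varepsilon/2$. Suppose $K\le\varepsilon$ and $2LK/\varphi(L)\le\delta$. By Lemma 2.2, Lemma 3.2(a) applies on every subinterval of $[0,t]$ of length at most $L$. By induction, $|x(jL)|\le\varepsilon$ whenever $jL\le t$. Hence $R(K)\le\beta_0(\varepsilon,0)+\varepsilon/2$.

It follows that $R\le\chi$ for some $\chi\in\mathcal K_\infty$, so that

$$|x(t)|\le\chi\big(\max\{|\xi|,N_t(\gamma(w))\}\big).\tag{5}$$

Let $b(r,\tau)$ be the supremum of $|x(t)|$ over all trajectories and times with $|\xi|\le r$, $t\ge\tau$ and $|x(t)|>\chi(N_t(\gamma(w)))$, where $\sup\emptyset=0$. For such a trajectory, (5) gives $N_t(\gamma(w))<r$ and $|x|\le\chi(r)$ on $[0,t]$. Also $\int_0^t\gamma_0(w)\le2tr/\varphi(t)$.

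Given $r$ and $\varepsilon$, Lemma 3.2(b) shows that for large $\tau$ every such trajectory meets the ball of radius $\varepsilon$ by time $t$. Applying (5) from that moment gives $|x(t)|\le\chi(\varepsilon)$. Thus $b(r,\tau)\to0$ as $\tau\to\infty$. Since $b(r,\tau)\le\chi(r)$ and $b$ is monotone in each argument, $b$ has a majorant $\beta\in\mathcal{KL}$ (see [12], Section 3). Then

$$\chi^{-1}(|x(t)|)\le\chi^{-1}(\beta(|\xi|,t))+N_t(\gamma(w)).\qquad∎$$

*Proof.* Theorem 1 ($2\Rightarrow1$).

*Step 1.* We claim that for each integer $M\ge1$ there is an integer $k=k_M>M$ such that $|x(T)|<k$ for every trajectory satisfying

- (i) $|x(0)|\le M$;
- (ii) $N(\{t\in[0,T]:w(t)>1/k\})\le M$;
- (iii) $\int_{I\cap\{w>M\}}\gamma_0(w)\le1/k$ for each interval $I\subseteq[0,T]$ with $|I|\le1$.

Suppose this fails for every $k>M$. Conditions (ii) and (iii) pass to shifted subarcs. We therefore obtain trajectories $x_k$ on $[0,T_k]$ satisfying (i)–(iii), with $|x_k|\ge M$ throughout and $|x_k(T_k)|=k$. Let $E_k$ be the set in (ii). Let $\tilde u_k$ equal $u_k$ on $E_k\cap\{w_k\le M\}$ and zero elsewhere, and put $z_k=x(\cdot,x_k(0),\tilde u_k)$.

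Fix $T$. On $[0,T]$, all the $z_k$ stay in a ball of some radius $R$. For $t\le\min\{T,T_k\}$, and as long as $|x_k|\le R+1$, inequality (2) and condition (iii) give

$$\int_0^t|f(x_k,u_k)-f(x_k,\tilde u_k)|\le C_{R+1}\big(T\gamma_0(1/k)+(T+1)/k\big).$$

By Lemma 1.1, $T_k>T$ for large $k$, and $x_k-z_k\to0$ uniformly on $[0,T]$.

The $z_k$ are equi-Lipschitz on compact intervals. Pass to a subsequence along which $E_k\to e$ and $z_k\to x$ uniformly on compact intervals. Then $x_k\to x$, and $x(\cdot,x(0),\tilde u_k)\to x$ by Lemma 1.1. Condition (ii) gives $e\in\mathcal J(N)$, and (iii) gives $|h(x)|\le M$. Any compact interval on which $h(x)\ne0$ lies in $E_k$ for large $k$, so $e=1$ a.e. on it. Thus $x$ is a limit trajectory with activity $e$. By hypothesis, $|x|\le R'$ for some $R'$.

Take $L$ and $\delta$ from Lemma 3.2(b) for the radius $R'+1$ and $\varepsilon=1/2$. Choose $T\ge L$ with $2M\gamma_0(M)/\varphi(T)\le\delta/2$. By Lemma 2.2, for large $k$,

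$$\int_0^T\gamma_0(w_k)\le T\gamma_0(1/k)+\gamma_0(M)\frac{2TM}{\varphi(T)}+\frac{T+1}k\le\delta T.$$

So $x_k$ meets the ball of radius $1/2$. This contradicts $|x_k|\ge M$ and proves the claim.

*Step 2.* Choose $\gamma\in\mathcal K_\infty$ such that, for every integer $M\ge1$,

$$\gamma(1/k_M)\ge M^{-1/2},\qquad\gamma(s)\ge Mk_M\,\gamma_0(s)\ \text{ for }s\ge M.$$

This is possible because $M^{-1/2}\to0$, and because each bounded range of $s$ meets only finitely many constraints of the second kind.

Given $K$, fix an integer $M\ge\max\{1,K^2,2K/\varphi(1)\}$. Suppose $|\xi|\le K$ and $N_T(\gamma(w))\le K$. Then (i) holds. With $k=k_M$, the norm in (ii) is at most $K/\gamma(1/k_M)\le M$. By Lemma 2.2, the integral in (iii) is at most $2K/(\varphi(1)Mk_M)\le1/k_M$. Hence $R(K)\le k_M$, and Proposition 3.3 applies. ∎

### 3.2 Necessity

*Proof.* Theorem 1 ($1\Rightarrow2$).

Let $x$ be a limit trajectory with activity $e\in\mathcal J(N)$. Let $M,E_k,u_k$ be as in Definition 2.8, and $K$ as in Definition 2.6. Put $O=\{t:h(x(t))\ne0\}$, so that $e=1$ a.e. on $O$.

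We first bound $N(O)$. Let $F_l$ be a $2^{-l}$-cover of $e$ on $[0,l]$ with $N(F_l)\le K$. Each compact interval $I\subseteq O$ satisfies $|I\setminus F_l|\le2^{-l}$ for large $l$. By the Borel–Cantelli lemma, $1_O\le\liminf1_{F_l}$ a.e. Hence $N(O)\le K$.

Next we move the input onto a cover, by a chattering argument. Fix $T$ and divide $[0,T]$ into $j$ equal intervals $I_i$. Choose $k\ge j$ with $|E_k\cap I_i|\le\int_{I_i}e+j^{-2}$ for all $i$. Choose a $j^{-2}$-cover $F$ of $e$ on $[0,T]$ with $N(F)\le K$. There are sets $A_i\subseteq E_k\cap I_i$ and $B_i\subseteq F\cap I_i$ with

$$|A_i|=|B_i|,\qquad|(E_k\cap I_i)\setminus A_i|\le2j^{-2}.$$

Let $\pi_i:B_i\to A_i$ be the increasing measure-preserving map, defined a.e. Let $\hat u_j$ equal $u_k\circ\pi_i$ on each $B_i$ and zero elsewhere. Uniformly for $\xi$ in the compact set $x([0,T])$,

$$\int_{I_i}\big(f(\xi,\hat u_j(s))-f(\xi,u_k(s))\big)\,ds=\mathrm O(j^{-2}).$$

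Freezing $x$ on each $I_i$ and summing, we find that $\int_0^t(f(x,\hat u_j)-f(x,u_k))\to0$ uniformly on $[0,T]$ as $j\to\infty$. By Definition 2.8, also $x(t)-x(0)-\int_0^tf(x,u_k)\to0$ uniformly. Lemma 1.1 now gives $x(\cdot,x(0),\hat u_j)\to x$ uniformly on $[0,T]$.

Let $\varepsilon\in(0,1]$. For large $j$, the trajectory driven by $\hat u_j$ has $w\le M1_F+M1_O+\varepsilon$ on $[0,T]$. Applying (3) and letting $j\to\infty$,

$$\alpha(|x(T)|)\le\beta(|x(0)|,0)+2K\gamma(2M+1)+\gamma(\varepsilon)\varphi(T).$$

Letting $\varepsilon\to0$ gives a bound independent of $T$. ∎

### 3.3 Separating the Properties

Fix smooth functions $\theta,\psi_1,\psi_2:\mathbb R\to[0,1]$ such that:

- $\theta(\mu)=0$ for $|\mu|\le1$, and $\theta(\mu)=1$ for $|\mu|\ge2$;
- $\psi_1(z)=0$ for $z\le1$, and $\psi_1(z)=1$ for $z\ge2$;
- $\psi_2=1$ on $[3,4]$, and $\psi_2=0$ outside $(2,5)$.

Let $e_*$ be a density outside $\mathcal J(N)$. Then $\varphi$ is unbounded, by Lemma 2.7(a). For each integer $j\ge1$ there are $b_j>j$ and $\delta_j>0$ such that no set of norm at most $j+\varphi(j)$ $\delta_j$-covers $e_*$ on $[0,b_j]$. Since the interval $[0,j]$ can be adjoined to a set,

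$$\text{no set }E\text{ with }N(E)\le j\text{ is a }\delta_j\text{-cover of }e_*\text{ on }[j,b_j].\tag{6}$$

Choose a smooth nondecreasing $\lambda:\mathbb R\to[1,\infty)$ with $\lambda(j)\ge(j+1)/\delta_j$ for all $j$. Then choose a smooth $\tilde e:\mathbb R\to[0,1]$ with $\int_0^\infty\lambda|e_*-\tilde e|\le1/4$. Consider the system, with zero output,

$$\begin{aligned}\dot s&=\psi_1(z)-(1-\psi_1(z))\,s,\\ \dot z&=\lambda(s)\big[\psi_2(z)\,(\theta(u)-\tilde e(s))-(1-\psi_2(z))\,z\big].\end{aligned}\tag{7}$$

Here $s$ is a clock, which runs while $z\ge2$. The variable $z$ drops permanently if the input falls behind the schedule $e_*$. The system is forward complete, since $|s(t)|\le|s(0)|+t$ and $|z(t)|\le\max\{|z(0)|,5\}$.

**Lemma 3.4** System (7) has the following properties.

(a) If $j\ge5$, $|\xi|\le j$ and $N(\{|u|>1\})\le j$, then $z(t)\le1$ for all $t\ge D_j:=b_j+j+1$.

(b) It is $N$-IOSS.

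(c) The $e_*$-solution from $(0,7/2)$ has $s(t)=t$ and $z(t)\in[3,4]$ for all $t$.

*Proof.* (a) Suppose $z>2$ on $[0,b_j+j]$. Then $s=s(0)+t$ sweeps $[j,b_j]$, and we use $s$ as the independent variable. Let $E=s(0)+\{t:|u(t)|>1\}$, so that $N(E)\le j$. Since $z\ge\tilde e$, $z>0$ and $\lambda$ is nondecreasing,

$$\frac d{ds}\Big(\frac z\lambda\Big)\le\frac1\lambda\frac{dz}{ds}\le1_E-\tilde e.$$

Integrate over an interval $I\subseteq[j,b_j]$ and use $0<z\le j$:

$$|E\cap I|\ge\int_I\tilde e-\frac j{\lambda(j)}\ge\int_Ie_*-\frac{j+1}{\lambda(j)}\ge\int_Ie_*-\delta_j.$$

This contradicts (6). So $z\le2$ by time $b_j+j$. From then on $\dot z=-\lambda(s)z$ with $\lambda\ge1$, which proves (a).

(b) On the invariant half-plane $z\le1$, both $|s|$ and $|z|$ decay exponentially. By (a), the origin is globally asymptotically stable for $u=0$, so the system is zero-detectable. Now suppose $j\ge5$, $|\xi|\le j$ and $N_t(|u|)\le j$. Set $u=0$ after time $t$. Then (a) applies and gives $|s|\le j+D_j$. Apply Proposition 3.3 with $\gamma$ the identity.

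(c) The solution is $s=t$, $z=7/2+\int_0^t\lambda(e_*-\tilde e)$. ∎

*Proof.* Theorem 2.

Suppose $\mathcal J(N')\subseteq\mathcal J(N)$. If $\mathcal J(N')=\mathcal D_\infty$, both properties are IOSS, by Lemmas 2.5 and 2.7(a). Otherwise apply $1\Rightarrow2$ of Theorem 1 for $N$, and then $2\Rightarrow1$ for $N'$.

Conversely, let $e_*\in\mathcal J(N')\setminus\mathcal J(N)$. System (7) is $N$-IOSS and has an unbounded limit trajectory with activity $e_*$. By Theorem 1, it is not $N'$-IOSS. ∎

## 4 Lyapunov Characterization

We now come to the main theorem.

**Theorem 3** *Let $N$ be a signal norm. For forward complete systems, the following are equivalent.*

1. *The $N$-IOSS property has a Lyapunov characterization in the sense of Definition 2.9.*
2. *The $N$-IOSS property coincides with zero-detectability, iIOSS or IOSS; that is, $\mathcal J(N)$ is $\mathcal D_0$, $\mathcal D_1$ or $\mathcal D_\infty$.*

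*Moreover, suppose that $N$-IOSS differs from IOSS and is not implied by iIOSS. Then there is a smooth $N$-IOSS system on $\mathbb R^3$ with the following property. For any finitely many rates that it admits, some forward complete system admits all of them and is not $N$-IOSS.*

**Remark 4.1** The excluded properties include some with very simple norm observers. For $1<b<\infty$, let $N(w)$ be the $L^b$ norm of the convolution of $w$ with $\exp(-t)1_{[0,\infty)}(t)$. This norm is equivalent to $N^{1,b}$. Every $N$-IOSS system has the norm observer

$$\dot z_1=-z_1+\gamma(w),\qquad\dot z_2=z_1^b,\qquad z(0)=0,$$

because $N_t(\gamma(w))^b=z_2(t)+z_1(t)^b/b$. The property lies strictly between iIOSS and IOSS. By Theorem 3, it has no characterization by finitely many inequalities as in Definition 2.9. □

### 4.1 Sufficiency

*Proof.* Theorem 3 ($2\Rightarrow1$).

Below, $\sigma$ ranges over $\mathcal K_\infty$, and $\kappa$ over the locally Lipschitz positive definite functions.

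By (4), IOSS is characterized by the rates $g(v,\mu,\eta)=-v+\sigma(|\mu|+|\eta|)$.

By Theorem 1 and Remark 2.7 of [8], iIOSS is characterized by the rates $-\kappa(v)+\sigma(|\mu|+|\eta|)$. (That paper takes Lipschitz constants to be uniform in $u$. This is needed only for the Gronwall estimate in its Proposition 3.13. Under our hypotheses, the estimate holds once the input gain at $s\ge1$ is enlarged to exceed the Lipschitz constant of $f$ on $\{|\xi|,|\mu|\le s\}$.)

We show that zero-detectability is characterized by the rates for which $g(\cdot,0,0)$ has the form $-\kappa$. A system admitting such a rate is zero-detectable, by comparison.

Conversely, let the system be zero-detectable. Put $R_1=1$ and $R_{j+1}=\beta_0(R_j,0)+1$. Consider a zero-input arc on $[0,T]$ that lies in the annulus $R_j\le|x|\le R_{j+1}$ and runs from its inner to its outer boundary. Choose $L$ with $\beta_0(R_j,L)\le1/3$, and take $\delta$ from Lemma 3.2(a) for $R_{j+1}$, $L$ and $\varepsilon=1/3$.

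If $\int_0^T\gamma_0(|y|)\le\delta$, then either $T\le L$ and $|x(T)|<R_{j+1}$, or $T>L$ and $|x(L)|<R_j$. Both are impossible. Since $h$ is bounded on the annulus, there is $\tau_j>0$ such that every such arc spends time at least $\tau_j$ in $\{h\ne0\}$.

Choose a smooth function $S\ge1$ with $S\ge1/\tau_j$ on the $j$th annulus. The slowed system

$$\dot x=f(x,0)/S(x),\qquad y=h(x)$$

is forward complete. It is zero-detectable because $S$ is bounded on bounded sets. Each of its unbounded trajectories spends infinite time in $\{h\ne0\}$, and so cannot have activity in $\mathcal D_1$. By Theorem 1, the slowed system is iIOSS.

An iIOSS system without inputs has a smooth iIOSS Lyapunov function ([8], Lemma 3.3 and Remark 3.4). Since $S\ge1$, we obtain a smooth, proper, positive definite $V$ and a function $\kappa$ such that

$$\nabla V(\xi)\cdot f(\xi,0)\le-\kappa(V(\xi))\qquad\text{whenever }h(\xi)=0.$$

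Define

$$\Omega(v,s):=\max\big\{\nabla V(\xi)\cdot f(\xi,\mu)+\kappa(V(\xi)):\ V(\xi)\le v,\ |\mu|+|h(\xi)|\le s\big\}.$$

This function is nonnegative and nondecreasing in both arguments. By compactness, $\Omega(v,s)\to\Omega(v,0)=0$ as $s\to0$. Its average

$$\tilde\Omega(v,s):=\int_v^{v+1}\!\int_1^2\Omega(v',\tau s)\,d\tau\,dv'$$

majorizes it, is continuous and locally Lipschitz in $v$, and vanishes for $s=0$. The original system therefore admits the rate $-\kappa(v)+\tilde\Omega(v,|\mu|+|\eta|)$. ∎

### 4.2 Necessity

A rate records only the worst behavior on each level set of $V$. We build a system that can be driven outward quickly, but only by inputs of large norm, and that returns very slowly. Any rate it admits must allow both the fast ascent and the slow return. Such a rate also allows escape under inputs of bounded norm.

From now on $m=1$ and $h\equiv0$. For a rate $g$ and $a\in[0,1]$, put

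$$g^0(v):=\min_{\mu\in[-1,1]}g(v,\mu,0),\qquad g^1(v):=\min_{\mu\in[2,4]}g(v,\mu,0),\qquad g^a:=(1-a)g^0+ag^1.$$

These functions are locally Lipschitz. We say that $g$ *escapes with* the density $e$ if there is a locally Lipschitz $v:\mathbb R_{\ge0}\to[1,\infty)$ with

$$\dot v(t)\le g^{e(t)}(v(t))\ \text{ a.e.},\qquad v(t)\to\infty.$$

**Proposition 4.2** Let $g_1,\dots,g_k$ be rates admitted by a system with $h\equiv0$.

(a) If they all escape with $e$, then some forward complete system on $\mathbb R^{k+1}$ with $h\equiv0$ admits all of them and has an unbounded $e$-solution.

(b) If $g_1^0$ is positive somewhere, then some forward complete system with $h\equiv0$ admits $g_1$ and is not zero-detectable.

*Proof.* Trajectories that start at the origin with constant input show that $g_i(0,\mu,0)\ge0$. Hence $g_i(s,\mu,0)/s$ is bounded below on bounded sets of $(s,\mu)$ with $s>0$.

Let $\omega\in\mathcal K_\infty$ be smooth with $\omega'>0$ on $[0,\infty)$. There is then a smooth $\Lambda>0$, equal to a constant $\Lambda_0$ on $[0,1]\times[0,3]$, such that for all $i$, $\mu$ and $s\ge0$,

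$$-s\Lambda(s,\mu)\le g_i(s,\mu,0),\qquad-s\,\omega'(s)\Lambda(s,\mu)\le g_i(\omega(s),\mu,0).\tag{8}$$

Fix smooth $\theta_0,\theta_1:\mathbb R\to[0,1]$, supported in $[-1,1]$ and $[2,4]$ respectively, with $\theta_0(0)=\theta_1(3)=1$.

(b) Take $\omega(s)=s$. Let $\psi$ be a smooth $[0,1]$-valued function that attains the value $1$ and is supported in $\{v>0:g_1^0(v)>0\}$. The system

$$\dot x=-\big(1-\psi(|x|)\theta_0(u)\big)\Lambda(|x|,u)\,x$$

is forward complete and admits $g_1$ with $V=|x|$. It has a nonzero equilibrium for $u=0$.

(a) Let $v_i$ be the escaping functions. Choose a smooth nondecreasing $P:\mathbb R\to[1,\infty)$ with $P\ge\max_iv_i$ on $\mathbb R_{\ge0}$. Since $\min_iv_i\ge1$ tends to infinity, we can choose $\omega$ so that

$$\omega(P(t)+1)<\min_iv_i(t)\qquad\text{for all }t\ge0.$$

Take $\Lambda$ as in (8). Write $x=(x_0,\dots,x_k)$, and put $\tau=-\Lambda_0^{-1}\log x_0$ when $x_0>0$. Define

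$$\begin{aligned}B&:=\{x:\ 0<x_0\le1,\ \ v_i(\tau)\le x_i\le P(\tau)+1\text{ for }1\le i\le k\},\\ U&:=\{x:\ x_0>0,\ \ \omega(\max\nolimits_{0\le j\le k}|x_j|)<x_i<P(\tau)+2\text{ for }1\le i\le k\}.\end{aligned}$$

The set $B$ is closed because $v_i\to\infty$, and it lies in the open set $U$. Let $\zeta:\mathbb R^{k+1}\to[0,1]$ be smooth, equal to $1$ on $B$, and with support in $U$. On $U$, for $a\in\{0,1\}$, set

$$G_i^a(x):=g_i^a(x_i)-\min\{1,(x_i-P(\tau))^+\}\,\big(g_i^a(x_i)\big)^+,$$

where $(\cdot)^+$ is the positive part. Consider the locally Lipschitz system

$$\begin{aligned}\dot x_0&=-\Lambda(|x_0|,u)\,x_0,\\ \dot x_i&=\zeta(x)\big[\theta_0(u)G_i^0(x)+\theta_1(u)G_i^1(x)\big]-\big[1-\zeta(x)(\theta_0(u)+\theta_1(u))\big]\Lambda(|x_i|,u)\,x_i.\end{aligned}$$

*Forward completeness.* On a bounded time interval, $x_0$ is bounded, and is either nonpositive or bounded away from zero. So the $x_i$ obey a fixed bound while $x\in U$. Outside $U$, each $|x_i|$ is nonincreasing.

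*Lyapunov functions.* Let $V_i(x):=\max\{|x_i|,\omega(|x_0|),\dots,\omega(|x_k|)\}$. On $U$ we have $V_i=x_i$, and $\dot x_i$ is a convex combination of numbers not exceeding $g_i(x_i,u,0)$. Off the support of $\zeta$, (8) shows that each term $W$ of the maximum satisfies $\dot W\le g_i(W,u,0)$. Hence $\dot V_i\le g_i(V_i,u,0)$ a.e. along every trajectory.

*An unbounded $e$-solution.* Put $x_0=\exp(-\Lambda_0t)$, so that $\tau=t$. Solve the decoupled scalar equations

$$\dot x_i=(1-e)G_i^0+eG_i^1,\qquad x_i(0)=v_i(0).$$

Here $v_i$ is a subsolution and $P+1$ is a supersolution. The solution therefore exists for all $t\ge0$ and stays in $B$, where $\zeta=1$. It is an unbounded $e$-solution of the system. ∎

**Proposition 4.3** Let $e_*\notin\mathcal J(N)$ and $e$ be densities such that either

- (A) $e_*\equiv1$ and $e\notin\mathcal D_1$, or
- (B) $e_*\in\mathcal D_1$ and $e\notin\mathcal D_0$.

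Then there is a smooth $N$-IOSS system on $\mathbb R^3$, with $h\equiv0$, such that every rate $g$ it admits escapes with $e$, provided in case (B) that $g^0\le0$.

*Proof.* *Step 1: the system.* Let $H(t):=\int_0^te$. Choose a continuous nonincreasing $d:\mathbb R_{\ge0}\to(0,1/2]$ tending to zero. In case (A) we have $H(t)\to\infty$, and we take $d$ to decay so fast that

$$\int_0^\infty2d(H(t))\,dt\le1.\tag{9}$$

Since $\varphi$ is unbounded, there are $T_i$ with $\varphi(T_i)\ge2i^2$. Covering an interval $I$ by intervals of length $T_i$ and using Lemma 2.2, we get

$$N(E)\le i\quad\Longrightarrow\quad|E\cap I|\le|I|/i+T_i.\tag{10}$$

Put $r_1=1$ and $r_{i+1}=r_i+T_i+1$. Choose a smooth odd function $c:\mathbb R\to[-1,1]$ that is positive on $(0,\infty)$, nonincreasing on $[1,\infty)$, tends to zero at infinity, and satisfies $c\ge1/i$ on $[r_i,r_{i+1}]$.

Next choose a smooth increasing $\bar r:\mathbb R_{\ge0}\to[1,\infty)$ with $c(\bar r(t))<d(t)$. Finally choose a smooth $\Phi:\mathbb R\to(0,\infty)$ with $\Phi\ge1+\bar r'$ on $\mathbb R_{\ge0}$. Our system, with state $x=(s,z,r)$, consists of (7) together with

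$$\dot r=-c(r)+\theta(u)+\psi_1(z)\Phi(s).\tag{11}$$

It is forward complete, since $\dot r$ is bounded on bounded time intervals.

*Step 2: the system is $N$-IOSS.* Let $j\ge5$, $|\xi|\le j$ and $N(E)\le j$, where $E=\{|u|>1\}$. By Lemma 3.4(a), the last term of (11) vanishes from time $D_j$ on. Up to that time $r<r_i$, for some $i\ge j$ depending only on $j$. If $r$ later crossed $[r_i,r_{i+1}]$ upward during an interval $I$, then (10) would give

$$T_i+1\le|E\cap I|-|I|/i\le T_i.$$

So $-j\le r<r_{i+1}$ for all time. For $u=0$, every trajectory enters $\{z\le1\}$, where each of $|s|,|z|,|r|$ decreases to zero. Thus the origin is globally asymptotically stable for $u=0$. Proposition 3.3 now applies as in Lemma 3.4(b).

*Step 3: lower bounds on a rate.* Suppose the system admits $g$, with function $V$. The trajectory driven by $3\cdot1_E$ is unchanged if, at each time, the value $0$ is replaced by any point of $[-1,1]$ and the value $3$ by any point of $[2,4]$. Replace each value by the least minimizer of $g(V(x(t)),\cdot,0)$ on the corresponding interval; this choice is measurable. Then let $E_k\to e'$. We find that

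$$V(x(t))\text{ is a subsolution of }\dot v=g^{e'(t)}(v)\text{ along every }e'\text{-solution},\tag{12}$$

for every density $e'$.

Let $x_*$ be the $e_*$-solution from $(0,7/2,\bar r(0))$. By Lemma 3.4(c) and the choice of $\Phi$, its last coordinate is at least $\bar r(t)$.

Fix $\tau\ge0$ and a constant density $a\in[d(\tau),1]$. Along the $a$-solution from $x_*(\tau)$ we have $\dot r\ge d(\tau)-c(\bar r(\tau))>0$, so $V\to\infty$. By (12), no constant $v\ge V(x_*(\tau))$ can be a supersolution. Thus $g^a(v)>0$ for all such $v$. The choice $a=1$ gives $g^1(v)>0$, and the choice $a=d(\tau)$ gives $g^0(v)\ge-2d(\tau)g^1(v)$. Consequently

$$g^1(v)>0,\qquad g^a(v)\ge(a-2d(\tau))\,g^1(v)\qquad\text{for all }v\ge V(x_*(\tau)),\ a\in[0,1].\tag{13}$$

Let $v_0:=\max\{1,V(x_*(0))\}$, and define

$$Q(v):=\int_{v_0}^v\frac{dv'}{g^1(v')},\qquad v\ge v_0.$$

*Step 4: escape when $Q(\infty)=\infty$.* The function $Q^{-1}(\int_0^te_*)$ solves $\dot v=e_*g^1(v)$. It is a supersolution of $\dot v=g^{e_*(t)}(v)$, because $e_*\equiv1$ in case (A) and $g^0\le0$ in case (B). Hence

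$$V(x_*(t))\le Q^{-1}\Big(\int_0^te_*\Big).$$

Since $x_*$ is unbounded, we must be in case (A), and $V(x_*(\tau))\le Q^{-1}(\tau)$ for all $\tau$. Define

$$v(t):=Q^{-1}\Big(1+H(t)-\int_0^t2d(H(t'))\,dt'\Big).$$

By (9), $v(t)\ge Q^{-1}(H(t))\ge V(x_*(H(t)))$. In particular $v(t)\to\infty$. By (13) with $\tau=H(t)$,

$$\dot v=\big(e-2d(H)\big)g^1(v)\le g^{e(t)}(v).$$

*Step 5: escape when $Q(\infty)<\infty$.* Put $g^-:=\min\{g^0,0\}$, so that $g^a\ge g^-$ on $[v_0,\infty)$ for all $a$. We first show that descent is slow:

(∗) For all $\ell,T>0$ there is $L$ such that every solution of $\dot v=g^-(v)$ starting in $[L,\infty)$ stays in $[\ell,\infty)$ for time $T$.

The zero-input trajectory from $(0,0,r)$ has last coordinate at least $r-T$ on $[0,T]$. So for large $r$, we have $V\ge\ell$ along it on $[0,T]$. Let $L=V(0,0,r)$. If $g^0(L)\ge0$, the solution of $\dot v=g^-(v)$ from $L$ is constant. Otherwise it coincides with the solution of $\dot v=g^0(v)$, which by (12) dominates $V$ along this trajectory. Larger initial values are covered by comparison. This proves (∗).

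Since $e\notin\mathcal D_0$, there are times $0=t_0<t_1<\cdots\to\infty$ with $m_j:=\int_{t_j}^{t_{j+1}}e>0$. Put $\Delta_j=t_{j+1}-t_j$. Choose $\tau_j$, and then $\ell_j$, such that

$$2d(\tau_j)\Delta_j\le\frac{m_j}2,\qquad\ell_j\ge\max\{v_0+j,\ V(x_*(\tau_j))\},\qquad Q(\infty)-Q(\ell_j)<\frac{m_j}2.$$

Let $L_j$ be given by (∗) for $\ell_j$ and $\Delta_j$.

We build $v$ inductively, starting from $v(0)=L_0$. Given $v(t_j)\ge L_j$, follow the equation $\dot v=g^{e(t)}(v)$. By comparison with $g^-$, the solution stays at or above $\ell_j$ for as long as it exists in $[t_j,t_{j+1}]$. If it existed on this whole interval, (13) would give

$$Q(v(t_{j+1}))\ge Q(\ell_j)+m_j-2d(\tau_j)\Delta_j>Q(\infty).$$

So it tends to infinity no later than $t_{j+1}$. Before that happens, switch to $\dot v=g^-(v)$. By (∗), the switch can be made at a level so high that $v\ge\max\{\ell_j,L_{j+1}\}$ from then until $t_{j+1}$.

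The resulting function satisfies $\dot v\le g^{e(t)}(v)$ a.e., and $v\ge\ell_j$ on $[t_j,t_{j+1}]$. Hence $g$ escapes with $e$. ∎

*Proof.* Theorem 3 ($1\Rightarrow2$, and the final assertion).

Suppose that $\mathcal J(N)$ is none of $\mathcal D_0,\mathcal D_1,\mathcal D_\infty$.

First let $\mathcal J(N)\not\subseteq\mathcal D_1$. By Theorem 2, this is exactly the situation of the final assertion. Take $e\in\mathcal J(N)\setminus\mathcal D_1$ and $e_*\equiv1$. The latter is not in $\mathcal J(N)$, since a cover of $1$ covers every density. Consider the $N$-IOSS system of Proposition 4.3(A). Any finitely many rates that it admits all escape with $e$. By Proposition 4.2(a), they are all admitted by one forward complete system with an unbounded $e$-solution. By Theorem 1, that system is not $N$-IOSS.

Otherwise $\mathcal D_0\subsetneq\mathcal J(N)\subsetneq\mathcal D_1$. Take $e_*\in\mathcal D_1\setminus\mathcal J(N)$ and $e\in\mathcal J(N)\setminus\mathcal D_0$. Let $g$ be any rate admitted by the system of Proposition 4.3(B). If $g^0\le0$, then $g$ escapes with $e$, and Proposition 4.2(a) applies. If not, Proposition 4.2(b) applies. Either way, $g$ is admitted by a forward complete system that is not $N$-IOSS.

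In both cases we have found an $N$-IOSS system each of whose rates is shared with a system that is not $N$-IOSS. No set $\mathcal G$ of rates can therefore characterize the property. ∎

## References

[1] D. Angeli, Intrinsic robustness of global asymptotic stability, *Systems Control Lett.* 38 (1999).

[2] D. Angeli, B. Ingalls, E. D. Sontag, Y. Wang, Separation principles for input-output and integral-input-to-state stability, *SIAM J. Control Optim.* 43 (2004).

[3] D. Angeli, D. Nešić, Power characterizations of input-to-state stability and integral input-to-state stability, *IEEE Trans. Automat. Control* 46 (2001).

[4] D. Angeli, E. D. Sontag, Y. Wang, A characterization of integral input-to-state stability, *IEEE Trans. Automat. Control* 45 (2000).

[5] D. Angeli, E. D. Sontag, Y. Wang, Further equivalences and semiglobal versions of integral input to state stability, *Dynamics and Control* 10 (2000); arXiv:math/9908066.

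[6] C. Bennett, R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.

[7] A. Chaillet, D. Angeli, H. Ito, Combining iISS and ISS with respect to small inputs: the strong iISS property, *IEEE Trans. Automat. Control* 59 (2014).

[8] B. Ingalls, Integral-input-output to state stability, arXiv:math/0106138, 2001.

[9] B. Jacob, R. Nabiullin, J. R. Partington, F. L. Schwenninger, Infinite-dimensional input-to-state stability and Orlicz spaces, *SIAM J. Control Optim.* 56 (2018).

[10] C. M. Kellett, P. M. Dower, Input-to-state stability, integral input-to-state stability, and $\mathcal L_2$-gain properties: qualitative equivalences and interconnected systems, arXiv:1405.0134.

[11] M. Krichman, E. D. Sontag, Y. Wang, Input-output-to-state stability, *SIAM J. Control Optim.* 39 (2001); arXiv:math/9911233 (whose numbering we follow).

[12] Y. Lin, E. D. Sontag, Y. Wang, A smooth converse Lyapunov theorem for robust stability, *SIAM J. Control Optim.* 34 (1996).

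[13] J. L. Mancilla-Aguilar, J. E. Rojas-Ruiz, H. Haimovich, Characterization of integral input-to-state stability for nonlinear time-varying systems of infinite dimension, *SIAM J. Control Optim.* 61 (2023).

[14] J. L. Massera, J. J. Schäffer, *Linear Differential Equations and Function Spaces*, Academic Press, 1966.

[15] P. Ohlmann, Characterizing positionality in games of infinite duration over infinite graphs, *TheoretiCS* 2 (2023).

[16] E. D. Sontag, Smooth stabilization implies coprime factorization, *IEEE Trans. Automat. Control* 34 (1989).

[17] E. D. Sontag, Comments on integral variants of ISS, *Systems Control Lett.* 34 (1998).

[18] E. D. Sontag, Y. Wang, On characterizations of the input-to-state stability property, *Systems Control Lett.* 24 (1995).

[19] E. D. Sontag, Y. Wang, Output-to-state stability and detectability of nonlinear systems, *Systems Control Lett.* 29 (1997).
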